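# THE MINIMAX RATE OF NONMETRIC SCALING UNDER GAUSSIAN NOISE HAS THREE REGIMES

Claude

*Autonomous unpublished manuscript*

Let $n$ points be sampled from a bounded positive density on a bounded connected open subset of $\mathbb R^d$, $d\ge2$. Their squared distances are disturbed by independent normal errors of standard deviation $\sigma\in[0,1]$ and observed through an unknown strictly increasing function. It is shown that the optimal root mean square error for recovering the points up to similarity has, in probability, the exact order $\sigma n^{-1/2}+\sigma^{1/2}n^{-3/2}+n^{-3}$. One estimator, which uses only ranks and has no tuning parameter, attains this order for all such $\sigma$.

*AMS subject classifications.* Primary 62G05, 91C15; secondary 62C20, 62G20.

*Key words and phrases.* Monotone regression, nonmetric multidimensional scaling, ordinal embedding, ranks, minimax rate.

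**1. Introduction.** In many investigations the only data on $n$ objects are dissimilarities $y_{ij}$ whose numerical values have no meaning beyond their order. Kruskal's nonmetric multidimensional scaling [13] represents the objects by points of Euclidean $d$-space whose distances follow this order as closely as possible. Monotone regression is one step of that procedure. Christopeit and Tosstorff [6] put a statistical model behind this step and proved strong consistency for observed stochastic regressors. In the scaling problem itself the regressors are the interpoint distances. They are stochastic and dependent, but they are also unobserved, and the purpose of the analysis is to find them.

We consider the model

$$y_{ij}=\theta_0\big(|x_i-x_j|^2+\sigma\varepsilon_{ij}\big),\qquad 1\le i<j\le n. \tag{1.1}$$

The points $x_i$, the noise level $\sigma$ and the strictly increasing function $\theta_0$ are all unknown. How accurately does the order of the $y_{ij}$ determine the points, and how much is lost by not knowing $\theta_0$? Shepard [15] raised the first question for exact data. Young [19] studied its dependence on $n$ and on the amount of error by simulation.

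We answer both questions up to constant factors when $d\ge2$, the points are sampled from a bounded positive density on a bounded domain, the errors are independent standard normal, and $0\le\sigma\le1$. The optimal root mean square error has the order

$$\rho=\sigma n^{-1/2}+\sigma^{1/2}n^{-3/2}+n^{-3}. \tag{1.2}$$

For known $\theta_0$ the order is $\sigma n^{-1/2}$ (cf. Remark 2). There are thus three regimes.

| Noise level | Optimal error | Price of not knowing $\theta_0$ |
|---|---|---|
| $n^{-2}\le\sigma\le1$ | $\sigma n^{-1/2}$ | a bounded factor |
| $n^{-3}\le\sigma\le n^{-2}$ | $\sigma^{1/2}n^{-3/2}$ | a factor $(n^2\sigma)^{-1/2}$ |
| $0\le\sigma\le n^{-3}$ | $n^{-3}$ | less noise no longer helps |

The middle regime has a simple explanation. Neighboring values among the squared distances are about $n^{-2}$ apart. When $\sigma$ is smaller than this, only a fraction $n^2\sigma$ of the pairs are close enough to another pair for the errors to affect their ranks. Each point is then located by about $n^3\sigma$ comparisons of accuracy $\sigma$. This number is still large, and it falls to one only at $\sigma=n^{-3}$.

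The paper is organized as follows. Section 2 gives the assumptions, the estimator and the main results. It splits the criterion into a term free of errors and a linear error term, and proves consistency by a compactness argument (Proposition 1). Section 3 studies pairs of nearly equal distances and deduces that the error-free term grows quadratically (Proposition 2). This gives the upper bound, which is followed by a comparison with earlier work. Section 4 proves the lower bound.

**2. Assumptions and preliminary results.** A configuration is a vector $z=(z_1,\dots,z_n)$ of points of $\mathbb R^d$. Put $\|z\|^2=n^{-1}\sum|z_i|^2$. For each of the $N=\binom n2$ pairs $e=\{i,j\}$, put $D_e(z)=|z_i-z_j|^2$. We abbreviate $D_e=D_e(x)$ and $w_e=D_e+\sigma\varepsilon_e$. The assumptions on (1.1) are the following.

(A.1) The dimension $d\ge2$ is fixed and known. The $x_i$ are independent with law $\mu$. This law has a bounded density $f$ which is positive on a bounded connected open set $U$ and vanishes outside $U$.

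(A.2) The $\varepsilon_e$ are independent standard normal variables, independent of the $x_i$. The function $\theta_0$ is strictly increasing and $0\le\sigma\le1$. Both may depend on $n$.

The loss is

$$\ell(z,x)=\inf_S\|Sz-x\|,$$

where $S$ ranges over the similarities of $\mathbb R^d$, applied to each point.

Write $e\prec e'$ if $y_e<y_{e'}$, that is, if $w_e<w_{e'}$. Ties have probability zero. A *rank estimator* is a configuration that depends only on the order $\prec$. With $\Phi$ the standard normal distribution function, put

$$\psi(a)=\int_{-\infty}^a\Phi(v)\,dv,\qquad M(z)=\sum_{e\prec e'}\psi\big(D_e(z)-D_{e'}(z)\big).$$

Let $\hat z$ be any rank estimator such that

$$M(\hat z)\le\inf_zM(z)+n. \tag{2.1}$$

Such an estimator exists because $M\ge0$.

**THEOREM 1.** *Under* (A.1) *and* (A.2),

$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_{0\le\sigma\le1}P\big(\ell(\hat z,x)>K\rho\big)=0 .$$

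**THEOREM 2.** *Under* (A.1) *and* (A.2), *for every $\epsilon>0$ there is a $c>0$ such that the following holds for all large $n$ and all $\sigma\in[0,1]$. The estimators may depend on $f$ and $\sigma$.*

(i) *Every rank estimator $\tilde z$ satisfies $P(\ell(\tilde z,x)\ge c\rho)\ge1-\epsilon$.*

(ii) *For every measurable function $\tilde z$ of the values $y_e$, the same inequality holds for some strictly increasing $\theta_0$.*

The proofs are given in Sections 3 and 4, respectively.

REMARK 1. The function $\psi$ is a smoothed hinge. Hinge criteria are common in ordinal embedding (cf. [17]), and normal models for comparisons of distances appear in [16]. The use of the integral of the link function as a loss is the "matching loss" of [3]. Adaptation to $\sigma$ comes from leaving the scale of $z$ free. The function $M$ is not convex in $z$, and we make no claim about the cost of computing $\hat z$.

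REMARK 2. If $\theta_0$ is known, the $w_e$ are observed, and classical scaling has error $O_P(\sigma n^{-1/2})$. Indeed, the error matrix has spectral norm $O_P(\sigma n^{1/2})$, while the $d$ nonzero eigenvalues of the centered Gram matrix have order $n$. This rate is optimal (cf. [18] and Remark 3). Hence ranks give the same order of accuracy as numerical data if and only if $n^2\sigma$ stays bounded away from zero.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $f$. Let $X,X'$ be independent with law $\mu$, and let $R$ be the diameter of $U$. Three elementary facts will be used.

(a) For $\zeta$ in a bounded set, $|\zeta-X|^2$ has a density bounded by $C$. This follows from polar coordinates, since $d\ge2$.

(b) The density $p$ of $|X-X'|^2$ is continuous and positive on $(0,R^2)$. Indeed, $X-X'$ has a continuous density which is positive on the connected open set $U-U$.

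(c) There are $\gamma>0$ and $2d+2$ balls in $U$, called *anchors*, with the following property. For every $\zeta\in U$ and every hyperplane, some anchor has distance at least $\gamma$ from both. Moreover, $|\zeta-\zeta'|\le R-\gamma$ for all $\zeta\in U$ and all $\zeta'$ in an anchor. To obtain the anchors, take small balls about two disjoint sets of $d+1$ affinely independent points of $U$.

The modulus of $|\zeta+u-\zeta'|^2-|\zeta-\zeta'|^2$ is $2|u|$ times the distance from $\zeta'$ to the bisector of $\zeta$ and $\zeta+u$. It is also at least $|u|^2-2R|u|$. So, for $\zeta\in U$ and $u\ne0$, there is an anchor at distance at least $\gamma$ from $\zeta$ on which this function of $\zeta'$ has constant sign and

$$\big||\zeta+u-\zeta'|^2-|\zeta-\zeta'|^2\big|\ge c(|u|+|u|^2). \tag{2.2}$$

It suffices to prove Theorem 1 along an arbitrary sequence $\sigma=\sigma_n$. Put

$$s=\max(\sqrt2\,\sigma,\ n^{-3}),\qquad z^*=x/\sqrt s.$$

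Passing to subsequences, we may assume that $s$ converges. Note that

$$c\,(s^2/n+s/n^3)\le\rho^2\le Cs^2. \tag{2.3}$$

A *comparison* is a couple $q=(e,e')$ of pairs with $D_e<D_{e'}$. For any vector $a=(a_e)$ write $a_q=a_{e'}-a_e$. In particular $D_q>0$. Define

$$\xi_q=1_{[e\prec e']}-\Phi(D_q/s),\qquad Z(a)=\sum_q\xi_qa_q=\sum_eZ_ea_e,$$

where the last equation defines the coefficients $Z_e$. Further, let

$$b(a,a^*)=\int_{a^*}^a(a-v)\Phi'(v)\,dv\ge0,\qquad B(z)=\sum_qb\big(D_q(z),D_q/s\big).$$

Since $\psi(-a)=\psi(a)-a$, the comparison $q$ contributes $\psi(D_q(z))-1_{[e\prec e']}D_q(z)$ to $M(z)$. Taylor's formula therefore gives

$$M(z)-M(z^*)=B(z)-Z(D(z))+Z(D)/s. \tag{2.4}$$

For $a^*$ in a fixed bounded set,

$$b(a,a^*)\ge c\min\{|a-a^*|^2,|a-a^*|\}. \tag{2.5}$$

**LEMMA 1.** *Put $G_i=2\sum_{j\ne i}Z_{ij}(x_i-x_j)$. Then*

(i) $M(z^*)=O_P(n^4s)$;

(ii) $\sum_i|G_i|^2=O_P(n^7\rho^2)$;

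(iii) $Z(D)=O_P(n^4\rho^2)$;

(iv) $\sup_{v\ne0}|Z(D(v))|/\|v\|^2=o_P(n^4)$, *where $v$ ranges over configurations.*

PROOF. Put $g_q=\exp(-D_q^2/8s^2)$. Given $x$, the probability of $e'\prec e$ is at most $\Phi(-D_q/s)$. Hence the conditional mean contribution of $q$ to $M(z^*)$ is at most $Cg_q$, and

$$(1+D_q/s)\,E(\xi_q^2\mid x)^{1/2}\le Cg_q.$$

By (a), $Eg_q\le Cs$. This proves (i).

Suppose first that $s=\sqrt2\sigma$. Given $x$, the $\xi_q$ are centered, and two of them are independent unless the comparisons share a pair. Two distinct comparisons that share a pair involve three pairs. If these do not form a triangle, one of the two unshared pairs has an index occurring in neither of the others. Integrating over that point first gives $Eg_qg_{q'}\le Cs^2$. For triangles, and for $q=q'$, we use the bound $Cs$.

Now $G_i$ is a combination, with bounded coefficients, of the $\xi_q$ whose comparison contains the index $i$. Counting terms, we find

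$$E|G_i|^2\le C(n^3s+n^5s^2),\qquad EZ(D)^2\le Cs^2(n^4s+n^6s^2).$$

By (2.3), this gives (ii) and (iii).

Changing $\varepsilon_e$ changes $Z(a)$ by at most $N|a_e|+\sum_{e'}|a_{e'}|$. The bounded differences inequality (cf. [4]) yields

$$P(|Z(a)|>t\mid x)\le2\exp\Big(-\frac{t^2}{2N^2\sum_ea_e^2}\Big).$$

Thus the largest absolute value of a row sum of the symmetric matrix $(Z_{ij})$, with zero diagonal, is $O_P(N\sqrt{n\log n})$. A union bound over a $1/4$-net of the unit sphere shows that its spectral norm is $O_P(N\sqrt n)$. Since

$$Z(D(v))=\sum_i|v_i|^2\sum_jZ_{ij}-\sum_{i,j}Z_{ij}\langle v_i,v_j\rangle,$$

we obtain (iv).

Suppose now that $s=n^{-3}$. Then $\sum_q(1+D_q/s)|\xi_q|=O_P(n)$, which gives (iii) and (iv). For (ii) we must show that $\sum|G_i|^2=O_P(n)$. The sum of $|\xi_q|$ over comparisons with only three indices is $O_P(1)$, so these may be discarded. For two comparisons with four indices each, $Eg_qg_{q'}\le Cs^2$ unless the index sets coincide. The remaining part of $G_i$ therefore has second moment at most $C(n^6s^2+n^3s)\le C$. □

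The next lemma extends the uniqueness theorems of [12] and [1] to configurations that may be unbounded and may violate a vanishing fraction of the comparisons. The packing step is taken from [1].

**LEMMA 2.** *Let $x_1,x_2,\ldots\in U$ be fixed points with distinct distances whose empirical distributions converge to $\mu$. Let $z=z^{(n)}$, along a sequence of values of $n$, satisfy $D_q(z)>0$ for all but $o(n^4)$ comparisons. Then there are similarities $S_n$ such that, for every $t>0$, only $o(n)$ indices have $|S_nz_i-x_i|>t$.*

PROOF. It suffices to find such similarities along a subsequence of any given subsequence. Choose $r>0$ with $P(|X-X'|\le r)<1/2$. At least $cn^2$ pairs have $x$-distance greater than $r$ and $z$-distance at most the median $z$-distance. Consequently, all but $o(n^2)$ of the pairs with $x$-distance at most $r$ have $z$-distance strictly below this median. In particular the median is positive, and we rescale it to 1. Some $z_i$ has $cn$ others within distance 1, and we translate it to the origin.

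Along a subsequence, the empirical distributions of $(x_i,z_i)$ converge on the compact space $\bar U\times(\mathbb R^d\cup\{\infty\})$. The support $\Gamma$ of the limit projects onto $\bar U$ and contains a point with finite second coordinate. It cannot contain points $(\zeta,z)$ and $(\zeta',\infty)$ with $z$ finite and $|\zeta-\zeta'|<r$. Since $\bar U$ is connected, $\Gamma$ is a compact subset of $\bar U\times\mathbb R^d$.

The second coordinate is not constant on $\Gamma$, because the median distance is 1. For any four points $(\zeta_k,z_k)$ of $\Gamma$,

$$|\zeta_1-\zeta_2|<|\zeta_3-\zeta_4|\quad\Longrightarrow\quad|z_1-z_2|\le|z_3-z_4|, \tag{2.6}$$

since otherwise a positive fraction of the comparisons would be violated.

For small $t$, the set $U$ contains $ct^{-d}$ points at mutual distances greater than $t$. Two of the corresponding second coordinates are within $O(t)$ of each other. By (2.6), $\Gamma$ is therefore the graph of a Lipschitz map $F$. Again by (2.6), $|F'(\zeta)v|$ has the same value $a$ for all points $\zeta\in U$ of differentiability and all unit vectors $v$. Hence $F$ is $a$-Lipschitz on every ball in $U$. Since $F$ is not constant, $a>0$, and (2.6) shows that $F$ is injective.

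Fix $\zeta_0\in U$, and let $\zeta,\zeta'\in U$ have a small distance $t$. By (2.6), $F$ maps the open ball of radius $t$ about $\zeta_0$ into a ball of radius $|F(\zeta)-F(\zeta')|$. By the area formula, the image has the volume of a ball of radius $at$. Thus $|F(\zeta)-F(\zeta')|\ge at$. So $F$ is a similarity on every small ball in $U$, and by connectedness on all of $U$. Composing its inverse with the normalizations above gives $S_n$. □

**PROPOSITION 1.** *For all $t,\alpha>0$, with probability tending to one there is a similarity $S$ such that $|S\hat z_i-x_i|>t$ for at most $\alpha n$ indices. If $\lim s>0$, then moreover, for every $t>0$,*

$$\#\{q:|D_q(\hat z)-D_q/s|>t\}=o_P(n^4). \tag{2.7}$$

PROOF. By Lemma 2, applied along almost surely convergent subsequences, the first assertion follows if $D_q(\hat z)\le0$ for only $o_P(n^4)$ comparisons.

Let $s\to0$. The expected number of comparisons with $e'\prec e$ is at most $Cn^4s$. The number with $e\prec e'$ and $D_q(\hat z)\le0$ is at most $M(\hat z)/\psi(0)=O_P(n^4s)$. This settles the first case.

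Let $\lim s>0$. In the rest of this proof constants may depend on this limit. Center $\hat z$ at its mean. No $d+2$ points of $\mathbb R^d$ have all mutual distances equal to 1. By compactness, the sum of $|D_e(z)-1|$ over the pairs of any $d+2$ points is at least $c$. Rescaling and averaging over subsets of size $d+2$, we get

$$N^{-1}\sum_e|D_e(\hat z)-\bar D|\ge c\bar D\ge c\|\hat z\|^2,$$

where $\bar D$ is the mean of the $D_e(\hat z)$. By Jensen's inequality, $\sum_q|D_q(\hat z)|\ge cn^4\|\hat z\|^2$.

The numbers $D_q/s$ are bounded. So (2.1), (2.4), (2.5) and Lemma 1(iv) give

$$cn^4(\|\hat z\|^2-C)\le B(\hat z)\le o_P(n^4)(1+\|\hat z\|^2).$$

Thus $\|\hat z\|=O_P(1)$ and $B(\hat z)=o_P(n^4)$, which proves (2.7). By (a), the expected fraction of comparisons with $D_q/s\le t$ is at most $Ct$. Letting $t\downarrow0$ completes the proof. □

**3. Proof of the upper bound.** For $\eta>0$, let $H_\eta$ be the set of *near ties*, that is, quadruples $(i,j,k,l)$ of distinct indices with

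$$0<D_{kl}-D_{ij}\le\eta.$$

We also write $q$ for a near tie and for the comparison that it determines. Each comparison arises from at most four near ties. A number is called dyadic if it is an integer power of 2.

The first lemma will show that the near ties are evenly spread as soon as $n^3\eta$ is a large constant.

**LEMMA 3.** *Let $n^{-3}\le\eta\le1$. Let $F$ be measurable on $U^4$ with $|F|\le C/\eta$. Suppose that the $\mu$-integral of $|F|$ in any one argument is at most $C$, whatever the other three are. Put $F_2(\zeta_1,\zeta_2)=EF(\zeta_1,\zeta_2,X,X')$. Then*

$$E\sup_{a,a'\in[-1,1]^n}\Big|n^{-4}\sum a_ia'_j\{F(x_i,x_j,x_k,x_l)-F_2(x_i,x_j)\}\Big|\le C(n^3\eta\wedge n)^{-1/4},$$

*where the sum is over distinct indices.*

PROOF. Let $F_3$ be the integral of $F$ in its last argument. For fixed $i,j$, the sum over $k$ of $F_3-F_2$ has bounded, conditionally independent, centered terms. Hence $F_3-F_2$ contributes at most $Cn^{-1/2}$.

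It remains to treat $F-F_3$. If $V$ is a uniformly random set of indices, the sum is 16 times the mean of its part with $i,j,k\in V$ and $l\notin V$. So it suffices to bound this part for fixed $V$.

Let $m=\lceil(n^3\eta\wedge n)^{1/2}\rceil$, and split $V$ into at most $m$ blocks of size at most $2n/m$. For two blocks $I,I'$ and $l\notin V$, put

$$Y_l(a,a')=\sum_{i\in I,\,j\in I',\,k\in V}a_ia_j'F(x_i,x_j,x_k,x_l),$$

again with distinct indices. Let $\bar Y_l$ be the corresponding sum of the $|F|$. In the expansion of $E\bar Y_l^2$, a product of terms with different index sets has mean at most $C$. Every other product has mean at most $C/\eta$. Therefore

$$E\bar Y_l^2\le C\big(n^6/m^4+n^3/(m^2\eta)\big).$$

Given the points indexed by $V$, the $Y_l$ are independent, and subtracting $F_3$ centers them. The supremum is attained at one of at most $2^{4n/m}$ choices of signs. Symmetrization and the maximal inequality for finitely many Rademacher sums (cf. [4]) bound its mean by

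$$C(n/m)^{1/2}\Big(\sum_lE\bar Y_l^2\Big)^{1/2}.$$

Summing over $I,I'$ gives $Cn^4\{m^{-1/2}+(m/(n^3\eta))^{1/2}\}$, as required. □

Let $P_r$ be the conditional law of $(X,X')$ given $|X-X'|^2=r$. The limiting distribution of the near ties is the finite measure

$$\nu=\int(P_r\otimes P_r)\,p(r)^2\,dr$$

on $U^4$. To make this precise, take a monomial $\Pi=\Pi'(\zeta_1,\zeta_2)\Pi''(\zeta_3,\zeta_4)$ in the coordinates. By (a), the function

$$F=\eta^{-1}\,\Pi\,1_{[0<|\zeta_3-\zeta_4|^2-|\zeta_1-\zeta_2|^2\le\eta]} \tag{3.1}$$

satisfies the assumptions of Lemma 3, with its arguments in any order.

Keeping two arguments and integrating out the others gives a kernel $W_\eta$, bounded uniformly in $\eta$. If $\zeta_1,\zeta_3$ are kept, then

$$W_\eta=\int k'(r\mid\zeta_1)\,\frac1\eta\int_r^{r+\eta}k''(r'\mid\zeta_3)\,dr'\,dr.$$

Here $k'(\cdot\mid\zeta)$ is the bounded density of the signed measure $E\{\Pi'(\zeta,X)1_{[|\zeta-X|^2\in dr]}\}$, and $k''$ is defined likewise. If $\zeta_1,\zeta_2$ are kept, $W_\eta$ is $\Pi'$ times the average of $Ek''(\cdot\mid X)$ over an interval of length $\eta$ with endpoint $|\zeta_1-\zeta_2|^2$. The other cases are analogous. By Lebesgue's differentiation theorem, $W_\eta$ converges boundedly and almost everywhere as $\eta\downarrow0$. Its limit $W$ is the density, with respect to $\mu\otimes\mu$, of the corresponding marginal of $\Pi\,d\nu$.

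For a vector field $v\in L^2(\mu;\mathbb R^d)$, define

$$Lv=2\langle\zeta_3-\zeta_4,v(\zeta_3)-v(\zeta_4)\rangle-2\langle\zeta_1-\zeta_2,v(\zeta_1)-v(\zeta_2)\rangle,\qquad Q(v)=\int(Lv)^2\,d\nu.$$

For a configuration $v$ and a near tie $q=(i,j,k,l)$, let $L_qv$ be the same expression formed with $x_i,x_j,x_k,x_l$ and $v_i,v_j,v_k,v_l$. Let $\mathcal S$ be the space of infinitesimal similarities $\zeta\mapsto(aI+\Omega)\zeta+v_0$, where $a\in\mathbb R$, $v_0\in\mathbb R^d$ and $\Omega$ is skew-symmetric.

**LEMMA 4.** $Q(v)\ge c\inf_{g\in\mathcal S}\int|v-g|^2\,d\mu$.

PROOF. In the expansion of $Q(v)$, the terms that involve $v$ at a single point sum to $\int v^{\mathsf T}Jv\,d\mu$, where

$$J(\zeta)=16E\{(\zeta-X)(\zeta-X)^{\mathsf T}p(|\zeta-X|^2)\}\ge cI \tag{3.2}$$

by (b) and (c). The other terms are given by a bounded kernel. Thus $Q$ is the form of a nonnegative operator that is a compact perturbation of multiplication by $J$. By the Fredholm alternative, it suffices to show that its null space lies in $\mathcal S$.

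Let $Q(v)=0$. The operator annihilates $v$, so (3.2) and the boundedness of the kernel show that $v$ is bounded. By the definition of $\nu$, the quantity $\langle\zeta-\zeta',v(\zeta)-v(\zeta')\rangle$ is almost everywhere on $U^2$ a function of $|\zeta-\zeta'|$.

On a ball with closure in $U$, this property passes to the mollifications $\tilde v$ of $v$, and by continuity it holds for them everywhere. Letting $\zeta'\to\zeta$ shows that the symmetric part of the derivative of $\tilde v$ equals $aI$, with $a$ independent of $\zeta$. A smooth field with skew-symmetric derivative is affine, so $\tilde v\in\mathcal S$ on the ball. Since $\mathcal S$ is finite-dimensional, the same holds for $v$. Connectedness gives $v\in\mathcal S$ on $U$. □

**LEMMA 5.** *There are $c_1\in(0,1)$ and $C_1$, depending only on $f$, with the following property. Given $\alpha,\delta,\epsilon\in(0,1)$, there is a dyadic $\eta_0\le1$ such that, for all sufficiently large $\Lambda$ and $n$, with probability at least $1-\epsilon$ the following hold for every dyadic $\eta\in[\Lambda n^{-3},\eta_0]$.*

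(i) *$|H_\eta|\ge c_1n^4\eta$, and every set of at most $\alpha n$ indices meets at most $C_1\alpha n^4\eta$ members of $H_\eta$.*

(ii) *Let $\max|v_i|\le1$. Either some $g\in\mathcal S$ with coefficients bounded by $C_1$ satisfies $\|v-g(x)\|\le\delta$, or, for each choice of sign, at least $c_1\delta^2n^4\eta$ members of $H_\eta$ satisfy $\pm L_qv\ge c_1\delta^2$.*

PROOF. Let $\epsilon'>0$ be small. Consider the finitely many kernels $W$ arising from monomials of degree at most two. Choose $\eta_0$ so that the supremum of $|W_\eta-W|$ over dyadic $\eta\le\eta_0$ has $L^1(\mu\otimes\mu)$-norm at most $\epsilon'$. Choose a finite partition of $U$ such that each $W$ is within $\epsilon'$, in the same norm, of its averages over products of cells. For $a\in[-1,1]^n$, let $\bar a$ be the step function whose value on a cell is the mean of the $a_i$ with $x_i$ in that cell.

The bounds of Lemma 3, summed over dyadic $\eta\in[\Lambda n^{-3},1]$, total at most $C(\Lambda^{-1/4}+n^{-1/4}\log n)$. Apply Markov's inequality to this sum. Apply also the law of large numbers to the two approximation errors above, averaged over pairs of sample points, and to the cell frequencies. For large $\Lambda$ and $n$, with probability at least $1-\epsilon/2$, we obtain

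$$\frac1{n^4\eta}\sum_{q\in H_\eta}\Pi(x_{q_1},\dots,x_{q_4})\,a_{q_r}a'_{q_{r'}}=\int\Pi\,\bar a(\zeta_r)\,\bar a'(\zeta_{r'})\,d\nu+O(\epsilon'). \tag{3.3}$$

This holds simultaneously for all the $\eta$ and $\Pi$ in question, all positions $r\ne r'$, and all $a,a'\in[-1,1]^n$.

Taking $\Pi=1$, $a'=1$ and $a$ an indicator proves (i), and also gives $|H_\eta|\le Cn^4\eta$. Since $\nu$ is invariant under exchange of the two pairs, $\int L\bar v\,d\nu=0$. Hence

$$(n^4\eta)^{-1}\sum_{H_\eta}L_qv=O(\epsilon'). \tag{3.4}$$

Now apply (3.3) to the expansion of $(L_qv)^2$. Terms involving $v$ at two indices give the corresponding terms of $Q(\bar v)$. For terms involving $v$ at one index, take $a'=1$ and let $a_i$ be a product of two coordinates of $v_i$. These give the remaining terms of $Q(\bar v)$, together with the integral of $J$ against the covariance matrix of $v$ within cells.

Let $g$ be the $L^2(\mu)$-projection of $\bar v$ on $\mathcal S$. Its coefficients are bounded by a constant. On the finite-dimensional space spanned by $\mathcal S$ and the step functions, the empirical norm converges to the $L^2(\mu)$-norm uniformly on bounded sets. By (3.2) and Lemma 4, outside a further event of vanishing probability,

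$$(n^4\eta)^{-1}\sum_{H_\eta}(L_qv)^2\ge Q(\bar v)+c\|v-\bar v(x)\|^2-C\epsilon'\ge c\|v-g(x)\|^2-C\epsilon'.$$

Suppose that $\|v-g(x)\|>\delta$, and let $\epsilon'$ be small compared with $\delta^2$. Since $|L_qv|\le C$, the last display and (3.4) give $\sum(\pm L_qv)_+\ge c\delta^2n^4\eta$ for both signs. Together with $|H_\eta|\le Cn^4\eta$, this proves (ii). □

Lemma 5 controls the bulk of the points. To control the others we need near ties that connect a badly placed point with three well placed ones.

A *label* for an index $i$ consists of an anchor and a choice between the patterns $(i,j,k,l)$ and $(k,l,i,j)$. It is *admissible* if the anchor has distance at least $\gamma$ from $x_i$. Given a set $A$ containing $i$, a near tie *serves* $i$ if it has the chosen pattern, $x_j$ lies in the anchor, and $j,k,l\notin A$. Put $\chi(a)=a\{1+\log(n/a)\}$ and $\chi(0)=0$.

**LEMMA 6.** *There are $\beta\in(0,1/4)$, $c_2$ and $C_2$, depending only on $f$, such that the following holds with probability tending to one. For every dyadic $\eta\in[n^{-3},1]$, all sets $A'\subset A$ with*

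$$|A|\le\beta n,\qquad |A'|\ge C_2\,\chi(|A|)/(n^3\eta),$$

*and all admissible labels on $A'$, at least $c_2n^3\eta|A'|$ members of $H_\eta$ serve an index of $A'$.*

PROOF. We use Janson's form of Suen's inequality ([11], Theorem 10). Let $Y=\sum I_r$ be a sum of indicators indexed by the vertices of a graph. Suppose that any two disjoint families with no edge between them are independent. Put

$$m=EY,\qquad m_1=\max_r\sum_{r'\sim r}EI_{r'},\qquad m_2=\sum_{\{r,r'\}:\,r\sim r'}EI_rI_{r'}.$$

Then

$$P(Y\le m/2)\le\exp\Big(-\min\Big\{\frac{m^2}{32m_2+8m},\ \frac m{12m_1}\Big\}\Big). \tag{3.5}$$

With probability tending to one, all the $x_i$ are at least $n^{-2}$ apart. Fix $\eta$, nonempty $A'\subset A$, and the labels. Condition on values of $x_i$, $i\in A'$, that are so separated and make the labels admissible. Let $j,k,l$ range over three disjoint sets of $\lfloor n/4\rfloor$ indices outside $A$. For $i\in A'$, let $I_{ijkl}$ indicate that the quadruple with the chosen pattern lies in $H_\eta$ and serves $i$. Join two indicators if they share one of $j,k,l$.

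By (a)–(c), each indicator has mean between $c\eta$ and $C\eta$. Hence $m$ has the order $n^3\eta|A'|$, and $m_1\le Cm/n$.

If two indicators have different triples $(j,k,l)$, their product has mean at most $C\eta^2$. There are at most $3|A'|^2n^5$ adjacent couples of this kind. If they have the same triple and indices $i\ne i'$, their product vanishes unless $|D_{ij}-D_{i'j}|\le2\eta$. This confines $x_j$ to a slab of width at most $2\eta n^2$, so the product has mean at most $C\eta^2n^2$. There are at most $|A'|^2n^3$ such couples. Thus $m_2\le Cm^2/n$, and the bound (3.5) is at most $\exp\{-c(m\wedge n)\}$.

For $|A|=a$ there are at most $\exp\{C\chi(a)\}$ choices of $A$, $A'$ and the labels. If $C_2$ is large and $\beta$ is small, then $c(m\wedge n)\ge(C+3)\chi(a)$. Since $\chi(a)\ge\log n$, a union bound over all these choices, over $a$, and over the $O(\log n)$ values of $\eta$ completes the proof. □

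A *representation* of a configuration $z$ is a couple $(h,u)$ such that $x+u=Sz$ for a similarity $S$ of ratio $\sqrt h$. Put $\Delta_e=D_e(x+u)-D_e$. Then $D_q(z)=(D_q+\Delta_q)/h$. We call $h\,b(D_q(z),D_q/s)$ the *cost* of $q$. The costs sum to $hB(z)$. Put

$$\kappa(t)=t^2/(s\vee t).$$

**LEMMA 7.** *Let $t>0$, $K\ge1$ and $h\le K(s\vee t)$. There is a sign, depending only on $h,s,t$, such that every comparison with $D_q\le s\vee t$ and $\pm\Delta_q\ge2t$ costs at least $c\kappa(t)/K$.*

PROOF. If $t\ge s$, take the negative sign. Then $D_q(z)\le-t/h$ and $b(D_q(z),D_q/s)\ge b(D_q(z),0)$.

If $t<s$, take the sign of $s-h$, or either sign if $s=h$. Then $0<D_q/s\le1$ and

$$|D_q(z)-D_q/s|=|\Delta_q+(s-h)D_q/s|/h\ge t/h.$$

In both cases, (2.5) bounds the cost from below by $c\min(t^2/h,t)\ge c\kappa(t)/K$. □

For a representation, put $m_i=|u_i|+|u_i|^2$ and $A(t)=\{i:m_i>t\}$. If $j,k,l\notin A(t)$, then

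$$|\Delta_{kl}|\le Ct,\qquad\big|\Delta_{ij}-(|x_i+u_i-x_j|^2-|x_i-x_j|^2)\big|\le Ct+2\sqrt{m_it}. \tag{3.6}$$

By (2.2) and (3.6), there is a constant $T\ge2$, depending only on $f$, with the following property. For either prescribed sign, every $i\in A(Tt)$ has an admissible label such that

$$\pm\Delta_q\ge2t\quad\text{whenever $q$ serves $i$ relative to }A(t). \tag{3.7}$$

The anchor is the one supplied by (2.2), and the pattern is chosen to produce the sign.

We now fix

$$\delta=\frac{\sqrt{\beta/2}}{4T},\qquad\alpha=\min\Big\{\frac\beta2,\ \frac{c_1\delta^2}{2C_1},\ \frac1{10}\Big\}.$$

Given $\epsilon$, choose $\eta_0$ and $\Lambda\ge\max(1,2C_2/\alpha)$ as in Lemma 5. Let $t_*$ be the least dyadic number that is at least $\Lambda n^{-3}$. For a configuration $z$, let $\tau$ be the least dyadic number $\tau\ge t_*$ for which some representation has $|A(\tau)|\le\alpha n$. Such a representation is called *best*.

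**PROPOSITION 2.** *For every $K\ge1$ there are $\tau_0>0$ and $C'$, not depending on $n$ or $\sigma$, with the following property. Suppose that $n$ is large and the conclusions of Lemmas 5 and 6 hold. If a best representation of $z$ has $\tau\le\tau_0$ and $h\le K(s\vee\tau)$, then*

$$\|u\|^2+\tau^2\le C'\big(n^{-4}hB(z)+n^{-6}\big).$$

PROOF. In this proof constants may depend also on $K$, $\Lambda$ and $\eta_0$. Write $\mathcal E=n^{-4}hB(z)$ and $\Psi(t)=t^2\wedge t$. For $t\ge t_*$, let $\eta(t)$ be the largest dyadic number not exceeding $(s\vee t)\wedge\eta_0$. Then $\eta(t)\ge t_*$ and, since $s\le\sqrt2$,

$$\eta(t)\kappa(t)\ge c\Psi(t). \tag{3.8}$$

*Step 1.* Consider any representation and any $t_0\ge t_*$ with $|A(t_0)|\le\beta n$ and $h\le C(s\vee t_0)$. We show that

$$|A(Tt_0)|\le Cn\mathcal E/\Psi(t_0)+\alpha n/2, \tag{3.9}$$

$$\|u\|^2\le C(\mathcal E+t_0^2). \tag{3.10}$$

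Put $t_k=T^kt_0$, $a_k=|A(t_k)|$ and $\lambda_k=n^3\eta(t_k)$. Apply Lemma 6 with $\eta=\eta(t_k)$, $A=A(t_k)$ and $A'=A(t_{k+1})$. Use the labels of (3.7) for the sign supplied by Lemma 7. This gives

$$a_{k+1}\le CV_k/\lambda_k+C_2\chi(a_k)/\lambda_k, \tag{3.11}$$

where $V_k$ is the number of comparisons that cost at least $c\kappa(t_k)$. Since $\kappa(t_{k+1})\ge T\kappa(t_k)$, we have $\sum_k\kappa(t_k)V_k\le Cn^4\mathcal E$. By (3.8),

$$\sum_k\Psi(t_k)V_k/\lambda_k\le Cn\mathcal E. \tag{3.12}$$

As $\chi\le n$ and $\lambda_0\ge\Lambda$, the case $k=0$ of (3.11) proves (3.9).

For every $r\ge0$ we have $\chi(a)\le ra+n\exp(-r)$. For integers $a$, the last term can be omitted when $r\ge1+\log n$. Take $r=\lambda_k/(2C_2T^2)$. If $t_k\le\eta_0$, then $\lambda_k\ge n^3t_k/2$. Otherwise $\lambda_k=n^3\eta_0$, and the last term can be omitted. In either case,

$$C_2\chi(a_k)/\lambda_k\le a_k/(2T^2)+Cn\exp(-cn^3t_k).$$

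Multiply (3.11) by $\Psi(t_{k+1})\le T^2\Psi(t_k)$ and sum over $k$. By (3.12),

$$\sum_{k\ge1}\Psi(t_k)a_k\le Cn\mathcal E+\frac12\sum_{k\ge0}\Psi(t_k)a_k+Cn\sum_{k\ge0}t_k^2\exp(-cn^3t_k).$$

The last sum is at most $Cn^{-6}\le Ct_0^2$, and only finitely many $a_k$ are nonzero. Hence $\sum_{k\ge0}\Psi(t_k)a_k\le Cn(\mathcal E+t_0^2)$. Since $|u_i|^2\le\Psi(m_i)$, this proves (3.10).

*Step 2.* Take the given best representation. By (3.10) with $t_0=\tau$, it suffices to prove that $\tau^2\le C(\mathcal E+t_*^2)$. Suppose, to the contrary, that both $\mathcal E/\tau^2$ and $t_*/\tau$ are smaller than a sufficiently small constant.

Put $v_i=u_i/\tau$ for $i\notin A(\tau)$ and $v_i=0$ otherwise. Put $t=c_1\delta^2\tau/4$, so that $t\ge t_*$. Apply Lemma 5 with $\eta=\eta(t)$. A near tie that avoids $A(\tau)$ satisfies

$$|\Delta_q-\tau L_qv|\le4\tau^2.$$

Suppose that the second alternative of Lemma 5(ii) holds. By Lemma 5(i) and the choice of $\alpha$, if $\tau_0$ is small then at least $c_1\delta^2n^4\eta(t)/2$ near ties satisfy $\pm\Delta_q\ge2t$, for either sign. Lemma 7 and (3.8) give $\mathcal E\ge c\tau^2$, contrary to our supposition.

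Hence $\|v-g(x)\|\le\delta$ for some $g(\zeta)=(aI+\Omega)\zeta+v_0$ with bounded coefficients. Apply to $x+u$ the similarity

$$\zeta\mapsto\exp\{-\tau(aI+\Omega)\}\zeta-\tau v_0.$$

This gives a representation $(h',u')$ of $z$ with $h/2\le h'\le2h$ and

$$u_i'=\tau\{v_i-g(x_i)\}+O(\tau^2),\qquad i\notin A(\tau).$$

By Chebyshev's inequality, $|v_i-g(x_i)|>1/(4T)$ for at most $\beta n/2$ indices. So, for small $\tau_0$, at most $\beta n$ indices have $m_i'>\tau/(2T)$.

Apply (3.9) to the new representation with $t_0=\tau/(2T)\ge t_*$. Since $\mathcal E/\tau^2$ is small, at most $\alpha n$ indices have $m_i'>\tau/2$. This contradicts the minimality of $\tau$. □

**PROOF OF THEOREM 1.** Fix $\epsilon$, and work on the event on which the conclusions of Lemmas 5 and 6 hold. Its probability is at least $1-\epsilon-o(1)$. Let $(h,u)$ be a best representation of $\hat z$. By Proposition 1, $\tau=o_P(1)$. We first show that

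$$h=O_P(1)\,(s\vee\tau). \tag{3.13}$$

Let $s\to0$. We may suppose that $h>\tau$ and $\tau\le\eta_0$. Let $\eta$ be the largest dyadic number not exceeding $h\wedge\eta_0$. By Lemma 5(i), at least $c_1n^4\eta/2$ members of $H_\eta$ avoid $A(\tau)$. For these, $|D_q(\hat z)|\le(\eta+C\tau)/h\le C$, so the corresponding comparisons each contribute at least $\psi(-C)>0$ to $M(\hat z)$. Since $M(\hat z)=O_P(n^4s)$, we get $\eta=O_P(s)$. Outside an event of vanishing probability, therefore, $\eta<\eta_0$ and $h\le2\eta$.

Let $\lim s>0$. For a small $c$, with probability tending to one, more than half of the comparisons have $D_q\ge c$. A fraction at most $4\alpha\le2/5$ meet $A(\tau)$. By (2.7), some comparison with $D_q\ge c$ avoids $A(\tau)$ and satisfies $D_q(\hat z)\ge D_q/(2s)$. Thus $(D_q+C\tau)/h\ge D_q/(2s)$, which gives $h\le Cs$. This proves (3.13).

Next, $Z(\Delta)=\sum_i\langle G_i,u_i\rangle+Z(D(u))$. Multiplying (2.4) by $h$ and using (2.1), we obtain

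$$hB(\hat z)\le hn+\sum_i\langle G_i,u_i\rangle+Z(D(u))+(1-h/s)Z(D).$$

By (2.3), $n^{-3}\le C\rho^2/s$ and $\rho/s\le C$. Lemma 1 and (3.13) now yield

$$n^{-4}hB(\hat z)\le O_P(1)\,\rho\,(\rho+\tau+\|u\|)+o_P(1)\|u\|^2.$$

Choose $K$ so that $h\le K(s\vee\tau)$ fails with probability at most $\epsilon+o(1)$. Outside an event of probability at most $2\epsilon+o(1)$, Proposition 2 gives

$$\|u\|^2+\tau^2\le O_P(1)\,\rho\,(\rho+\tau+\|u\|)+o_P(1)\|u\|^2.$$

Hence $\ell(\hat z,x)\le\|u\|=O_P(\rho)$ there. Since $\epsilon$ was arbitrary, the theorem follows. □

We close this section with a comparison with earlier results. For exact data, consistency was proved in [12]. In [1] the maximal error is bounded by a multiple of the Hausdorff distance between the sample and $U$, which is of order $(\log n/n)^{1/d}$ for uniform samples from regular domains. That bound applies also to nonrandom points. For random points, Theorem 1 gives $n^{-3}$ for the root mean square error, and hence at most $n^{-5/2}$ for the maximal error. In [7] the worst case on the line is essentially settled for comparisons of triples, and experiments suggest a rate independent of $d$ for random points. Further uniqueness results and a discussion of the rate problem are given in [2].

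For noisy data, consistency under several error models is discussed in [5]. The bounds of [10] concern independently corrupted comparisons with a known link function. In (1.1) all comparisons derive from a single ranking and are dependent. Recovery of distances under an unknown increasing link is treated in [8], and [9] obtains the precision $n^{-2/(d+5)}$, up to logarithms, from random geometric graphs. These two papers allow general manifolds, use other error models and losses, and give polynomial-time algorithms, so their results are not contained in ours. None of the papers cited gives the optimal dependence on the noise level for rank data.

**4. Lower bounds.** The main step is to show that moving one point by a small multiple of $\rho$ hardly changes the law of the ranking. Fix an index $i$. Let $\mathbb P_\zeta$ be the conditional law of the order $\prec$, given the other points, when $x_i$ is replaced by $\zeta$. Let $d_{\rm TV}$ denote total variation distance.

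**LEMMA 8.** *For $\zeta,\zeta'$ in a fixed bounded set,*

$$E\,d_{\rm TV}(\mathbb P_\zeta,\mathbb P_{\zeta'})\le C|\zeta-\zeta'|/\rho,$$

*where the expectation is over the other points.*

PROOF. Put $t=|\zeta-\zeta'|$. If $e\ne e'$, some index other than $i$ lies in exactly one of the two pairs. So, by (a), $D_e-D_{e'}$ has a bounded density for every fixed position of $x_i$.

Use the same errors for both positions. The order can change only if $|w_e-w_{e'}|\le Ct$ for some $e$ containing $i$ and some $e'\ne e$. Therefore

$$E\,d_{\rm TV}\le Cn^3t. \tag{4.1}$$

Now let $\sigma>0$, and move $x_i$ at unit speed from $\zeta$ to $\zeta'$. The derivatives $\dot D_e$ are bounded and vanish unless $i\in e$. For any set $\mathcal A$ of orders, the derivative of its conditional probability is

$$\sigma^{-1}E\Big(1_{[\prec\,\in\mathcal A]}\sum_e\dot D_e\varepsilon_e\ \Big|\ x\Big). \tag{4.2}$$

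Let $I_e$ be the open interval with center $D_e$ and radius $\frac12\min_{e'\ne e}|D_e-D_{e'}|$. These intervals are disjoint. Call $e$ *stray* if $w_e\notin I_e$. If $w_e\in I_e$, call $e$ *exposed* when $I_e$ contains some other $w_{e'}$, and *hidden* when it does not.

If $e$ is not stray, changing the sign of $\varepsilon_e$ leaves the status of every pair unchanged. If $e$ is hidden, it also leaves the order unchanged. Consequently hidden pairs contribute nothing to (4.2), and the sum there may be replaced by $Y_1+Y_2$, where

$$Y_1=\sum_e\dot D_e\varepsilon_e1_{[e\text{ stray}]},\qquad Y_2=\sum_e\dot D_e\varepsilon_e1_{[e\text{ exposed}]}.$$

Given $x$, the terms of $Y_1$ are independent and centered. The terms of $Y_2$ are orthogonal, by the same change of sign.

If $e$ is stray or exposed, then $|D_e-D_{e'}|\le2\sigma(|\varepsilon_e|+|\varepsilon_{e'}|)$ for some $e'\ne e$. Averaging over the other points as well, we find

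$$E\big(\varepsilon_e^21_{[e\text{ not hidden}]}\big)\le C\min(1,n^2\sigma).$$

Thus $EY_1^2+EY_2^2\le Cn\min(1,n^2\sigma)$. The modulus of (4.2) is at most $\sigma^{-1}E(|Y_1+Y_2|\mid x)$, whatever $\mathcal A$ is. Integration along the segment gives

$$E\,d_{\rm TV}\le Ct\min\big(n^{1/2}\sigma^{-1},\ n^{3/2}\sigma^{-1/2}\big). \tag{4.3}$$

The lemma follows from (4.1) and (4.3). □

**PROOF OF THEOREM 2.** (i) Let $t=\epsilon'\rho$, with $\epsilon'\in(0,1)$ to be chosen, and let $\mathbf e$ be the first coordinate vector. Let $\omega_i\in\{0,1\}$ be the parity of $\lfloor\langle x_i,\mathbf e\rangle/t\rfloor$, and write $x_i=a_i+t\omega_i\mathbf e$. Given $a=(a_i)$, the $\omega_i$ are independent, with

$$P(\omega_i=1\mid a)=\frac{f(a_i+t\mathbf e)}{f(a_i)+f(a_i+t\mathbf e)}.$$

This number lies outside $[1/3,2/3]$ with probability at most $3\int|f(\zeta+t\mathbf e)-f(\zeta)|\,d\zeta$, which tends to zero uniformly in $\sigma$. So, with probability tending to one, $a$ is such that every value of $\omega$ has conditional probability at most $(2/3)^{n/2}$.

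Fix such an $a$ and a configuration $z$. If $\ell(z,x)<c_0t$, then $\omega$ lies within Euclidean distance $c_0\sqrt n$ of a fixed affine subspace of $\mathbb R^n$ of dimension at most $d+1$. This is seen by looking at first coordinates. The vectors $\omega$ with this property are covered by a bounded number of Euclidean balls of radius $2c_0\sqrt n$, and hence by a bounded number of Hamming balls of radius $16c_0^2n$. For a small absolute constant $c_0$ and large $n$, it follows that

$$\sup_zP\big(\ell(z,x)<c_0t\mid a\big)\le\exp(-n/10). \tag{4.4}$$

Let $\mathcal I$ denote mutual information. A channel with binary input carries information at most $\log2$ times the total variation distance between its two output laws. By conditional independence of the $\omega_i$ and Lemma 8,

$$\mathcal I(\omega;\prec\mid a)\le\sum_i\mathcal I\big(\omega_i;\prec\mid a,(\omega_j)_{j\ne i}\big)\le Cnt/\rho=Cn\epsilon'.$$

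Fano's inequality and (4.4) now give, for every rank estimator,

$$P\big(\ell(\tilde z,x)<c_0t\big)\le o(1)+\frac{Cn\epsilon'+\log2}{n/10}.$$

Choosing $\epsilon'$ small proves (i).

(ii) We reduce the assertion to (i) by Ramsey's theorem, a device known from the theory of decision trees [14]. Fix $n$ and $\sigma$. We may center $\tilde z$ and normalize it so that $\|\tilde z\|\in\{0,1\}$. The loss is Lipschitz on this compact set of configurations, uniformly in $x$. At the price of halving $c$, we may therefore assume that $\tilde z$ takes finitely many values.

Divide the line into $k$ intervals such that, with probability at least $1-\epsilon/3$, the $w_e$ lie in different intervals. Color each set of $N$ real numbers by the list of the values of $\tilde z$ on its $N!$ arrangements. By Ramsey's theorem there is an $r$ such that any $r$ distinct numbers contain numbers $v_1<\dots<v_k$ all of whose $N$-subsets have the same color.

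Choose the $r$ numbers uniformly on $[0,1]$, independently of each other and of the $x_i$ and $\varepsilon_e$. On the $j$th interval put

$$\theta_0(w)=v_j+\delta'\arctan w.$$

This function is strictly increasing for $\delta'>0$. For $\delta'=0$, and given the $r$ numbers, $\tilde z(y)$ depends only on $\prec$ whenever the $w_e$ lie in different intervals. Apply continuity of translation in $L^1$ to each of the finitely many $N$-tuples of distinct numbers among the $r$. It shows that, on this event, a sufficiently small $\delta'>0$ changes $\tilde z(y)$ with probability at most $\epsilon/3$.

Hence, for some realization of $\theta_0$, the estimator $\tilde z$ agrees with a rank estimator with probability at least $1-2\epsilon/3$. Part (i), with $\epsilon/3$ in place of $\epsilon$, completes the proof. □

REMARK 3. If the $w_e$ themselves are observed, (4.2) holds for all events determined by them, and it gives $d_{\rm TV}\le Ctn^{1/2}/\sigma$. The proof of (i) then yields the lower bound $\sigma n^{-1/2}$ quoted in Remark 2. The loss of accuracy below $\sigma=n^{-2}$ is due to the hidden pairs.
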